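\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\title[Classification by Pairwise Comparisons]{A Short Proof of Consistency for Classification by Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Krasnokutskaya, Song, and Tang (2022) sort agents into an unknown number of ordered groups using the $p$-values of pairwise tests, and show that the classification is consistent. We give a short proof of their theorem. One deterministic lemma shows that the procedure returns the true groups whenever the $p$-values of true and false hypotheses are far enough apart. Monotonicity of distribution functions then shows that this happens with probability approaching one. The same lemma covers a growing number of agents. We also state two regularity conditions on which the original argument relies, and show by example that neither can be dropped.
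\end{abstract}

\maketitle

\section{Introduction}

Models of auctions, pricing and matching often contain agents whose types are hidden from the researcher. When the types are discrete and ordered, a model may predict how the outcomes of any two agents compare, even if it gives no formula for those outcomes. Krasnokutskaya, Song, and Tang (2022), henceforth KST, turn such comparisons into an estimator of the group structure. The estimator splits the set of agents repeatedly, guided by pairwise $p$-values, and chooses the number of groups by a penalized criterion. Their main result, Theorem 4.1, says that it equals the true ordered partition with probability approaching one.\footnote{All numbering of results in KST refers to the arXiv version dated November 2020, including its supplemental note.}

In this paper, we give a short and self-contained proof of that theorem. The original proof runs through nine lemmas in a supplemental note. Because each split acts on a random set, that proof sums over the partitions the algorithm may have reached and carries an error rate from each step to the next. It then bounds the criterion in probability on both sides of the true number of groups.

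Two observations make this work unnecessary. First, every step reads the same table of $p$-values, and two entries control the outcome: the smallest $p$-value of a true hypothesis and the largest $p$-value of a false one. When they are far apart, all subsets containing more than one type are split correctly, so it does not matter which ones the algorithm visits. Second, the goodness-of-fit term is nonnegative. A partition with too many groups therefore loses on its penalty alone, and we need not study the algorithm after it reaches the truth. What remains is a deterministic induction and two limits, each concerning a single $p$-value.

The printed statement of the theorem omits two regularity conditions that follow from the assumptions under which KST carry out their proof. We include them, and show that the statement is false without them. We also treat the extension to a growing number of agents, Theorem C.1 of KST. Its validity turns out to depend on how empty groups are scored.\smallskip

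\noindent\textbf{Related Literature.} The closest work is the supplemental note of KST, which contains the only other proof of the theorem that we know. The estimator is theirs, as are the notion of a $\tau$-ordered partition, the idea that each split preserves it, and the comparison of log $p$-values with the threshold $r_L$. We use none of their lemmas.

Reducing exact recovery to one separation event is a familiar device in clustering. Little, Xie, and Sun (2019, Section 2.3), for example, compare the largest within-cluster distance with the smallest between-cluster distance and then argue deterministically. Vogt and Linton (2017, 2020) recover latent groups of regression curves from pairwise distances. Consistent selection by tests with vanishing levels appears in Bauer, P\"otscher, and Hackl (1988), and our comparison of fit and penalty is the usual one for information criteria, as in Bai and Ng (2002). Our contribution is to show that one such event governs the splitting, the selection and the penalization in the procedure of KST.\smallskip

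\noindent\textbf{Roadmap.} Section 2 describes the model and the estimator. Section 3 states the deterministic lemma. Section 4 states the consistency results and discusses their conditions. Section 5 concludes, and the proofs are in Section 6.

\section{The Model and the Classification Method}

\subsection{Pairwise Hypotheses}

Let $N$ be a set of $n$ agents, whose types are given by an unknown map $\tau$ from $N$ onto $\{1,\dots,K_0\}$. The object to be estimated is the ordered partition
\[
T=(N_1,\dots,N_{K_0}),\qquad N_k=\{i\in N:\tau(i)=k\}.
\]
For each ordered pair of distinct agents there are three null hypotheses,
\[
H_{ij}^+:\tau(i)\le\tau(j),\qquad H_{ij}^0:\tau(i)=\tau(j),\qquad H_{ij}^-:\tau(i)\ge\tau(j).
\]
KST express them equivalently through estimable indexes, which we do not need. A sample of $L$ markets yields, for each $s\in\{+,0,-\}$, a $p$-value
\[
\hat p_{ij}^s=1-\tilde F_{ij}^s(\tilde T_{ij}^s),
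\]
where $\tilde T_{ij}^s$ is a test statistic and $\tilde F_{ij}^s$ is a data-dependent CDF, such as a bootstrap CDF. We call $a_{ij}^s=-\log\hat p_{ij}^s\in[0,\infty]$ the \emph{score} of $H_{ij}^s$. For $B\subset N$, put
\[
D(B)=\max_{i,j\in B,\ i\ne j}a_{ij}^0,\qquad\text{with } D(B)=0 \text{ if } |B|\le1.
\]

\subsection{The Selection-Split Algorithm}

We restate the procedure of KST (Section 4.2) in terms of scores. It uses a threshold $r_L>0$ and a penalty $g(L)>0$. Ties may be broken in any way.

\begin{definition}
For $B\subset N$ and $i\in B$, define the \emph{candidates}
\begin{align*}
B_1(i)&=\{j\in B\setminus\{i\}: a_{ij}^+\ge a_{ij}^-+r_L\},\\
B_2(i)&=\{j\in B\setminus\{i\}: a_{ij}^-\ge a_{ij}^++r_L\}.
\end{align*}
The \emph{weight} of $B_1(i)$ is the average of $a_{ij}^+$ over its members, and that of $B_2(i)$ is the average of $a_{ij}^-$ over its members. An empty candidate has weight zero. Choose a candidate of largest weight. The \emph{split} of $B$ is $(B_1(i),B\setminus B_1(i))$ if the choice is $B_1(i)$, and $(B\setminus B_2(i),B_2(i))$ if it is $B_2(i)$.
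\end{definition}

Start from $\hat T_1=(N)$. To obtain $\hat T_{K+1}$ from $\hat T_K$, select a group with the largest value of $D$ and replace it, in its position, by its split. Define
\[
\hat V(K)=\frac1K\sum_{B\in\hat T_K}D(B),\qquad \hat Q(K)=\hat V(K)+Kg(L),
\]
and let $\hat K$ minimize $\hat Q(K)$ over $1\le K\le n$. The estimator of $T$ is $\hat T_{\hat K}$.

A split can return an empty group, a case that KST do not discuss. We allow two conventions. Empty groups may be \emph{retained}, with $D(\varnothing)=0$ and with $(\varnothing,\varnothing)$ as the split of $\varnothing$. Alternatively they may be \emph{excluded}, by setting $\hat V(K)=\infty$ from the first appearance of an empty group onward.\footnote{KST write the contribution of a group $B$ as $|\min_{i,j\in B}\log\hat p_{ij}^0|$. This gives the second convention if $\min\varnothing=+\infty$ and $\hat p_{ii}^0=1$.} Our results hold under both unless we say otherwise.

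\section{Exact Recovery of the Group Structure}

Let $A_0$ be the largest score of a true hypothesis and $A_1$ the smallest score of a false one, with $A_0=0$ or $A_1=\infty$ if there is no such hypothesis. Write $M=K_0(K_0+1)$. The following lemma involves no probability.

\begin{lemma}\label{lem}
Suppose that $g(L)\le r_L$, $A_0<r_L$ and $A_1\ge Mr_L$. Then:

(i) $\hat T_{K_0}=T$ and $\hat K\ge K_0$.

(ii) If also $A_0<g(L)$, then $\hat K=K_0$.

(iii) If empty groups are excluded, then $\hat K=K_0$.
\end{lemma}

The proof is in the appendix. Under the stated inequalities, the candidates are exactly the sets of agents below and above a given agent, so each of the first $K_0-1$ steps cuts between two types. Parts (i) and (ii) and the union bound show that, for any sample size with $g(L)\le r_L$,
\begin{equation}\label{bound}
P\{(\hat K,\hat T_{\hat K})\ne(K_0,T)\}\le
\sum_{H_{ij}^s\text{ true}}P\{\hat p_{ij}^s\le e^{-g(L)}\}
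+\sum_{H_{ij}^s\text{ false}}P\{\hat p_{ij}^s>e^{-Mr_L}\}.
\end{equation}

\section{Consistency of the Estimated Group Structure}

\subsection{A Fixed Number of Agents}

Let $N$ and $\tau$ be fixed, and let $L\to\infty$ and $r_L\to\infty$. KST impose their assumption, and draw their conclusion, along each sequence of probabilities in a class $\mathcal P_{0,\varepsilon}$. We fix any one such sequence $P_L$. The following is their Assumption 4.1, with its parts regrouped.

\begin{assumption}\label{as1}
There are sequences $\lambda_L\to\infty$ and $\rho_L\to0$, constants $c_{ij}^s$ and CDFs $F_{ij}^s$ such that the following hold for all $i\ne j$ and all $s$.

(i) If $\tau(i)=\tau(j)$, then $\tilde T_{ij}^s$ converges in distribution to $F_{ij}^s$. If $\tau(i)\ne\tau(j)$ and $H_{ij}^s$ is true, then $\tilde T_{ij}^s=O_P(1)$.

(ii) If $H_{ij}^s$ is false, then $\tilde T_{ij}^s/\lambda_L\to_P c_{ij}^s$.

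(iii) $\Delta_{ij}^s\equiv\sup_t|\tilde F_{ij}^s(t)-F_{ij}^s(t)|=O_P(\rho_L)$.

(iv) $r_L^{-1}\log(1-F_{ij}^s(c_1\lambda_L)+c_2\rho_L)\to-\infty$ for all $c_1,c_2>0$.
\end{assumption}

The two conditions omitted from the printed statement are these.

\begin{assumption}\label{as2}
(i) If $H_{ij}^s$ is false, then $c_{ij}^s>0$.

(ii) If $H_{ij}^s$ is true, then
\[
\inf_{t:\,F_{ij}^s(t)<1}\ \limsup_{L\to\infty}P_L\{\tilde T_{ij}^s>t\}=0.
\]
\end{assumption}

Assumption \ref{as2} loses nothing that KST prove. They obtain their Theorem 4.1 from an argument given under their Assumptions C.1 and C.2. There the constants $c_{ij}^s$ are positive, the limiting CDFs are continuous, and $\limsup_L P_L\{\tilde T_{ij}^s>t\}\le1-F_{ij}^s(t)$ for true hypotheses. This implies (ii), because a continuous CDF takes every value in $(0,1)$. Part (ii) also follows from Assumption \ref{as1}(i) whenever $F_{ij}^s(t)<1$ for all $t$, as with the normal limits in their lower level conditions.

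\begin{theorem}[KST, Theorem 4.1]\label{thm1}
Let Assumptions \ref{as1} and \ref{as2} hold. Suppose that $g(L)\to\infty$ and that $g(L)\le r_L$ for all large $L$. Then
\[
P_L\{\hat K=K_0\text{ and }\hat T_{\hat K}=T\}\to1.
\]
\end{theorem}

KST require $g(L)/r_L\to0$, which implies our condition $g(L)\le r_L$. The proof, given in the appendix, checks that each term in (\ref{bound}) vanishes. Neither part of Assumption \ref{as2} can be dropped, as the next example shows.

\begin{example}
Take two agents of different types, with $\lambda_L=L$, $\rho_L=1/L$ and $r_L=(\log L)^{1/3}$. If all $p$-values equal one positive number, then every candidate is empty, and neither $\hat T_1$ nor $\hat T_2$ is $T$. This occurs in both cases below, although Assumption \ref{as1} holds. We omit the indexes.

(a) Let $F=\tilde F$ be the standard normal CDF and let $\tilde T=0$. Every $p$-value is $1/2$. Only Assumption \ref{as2}(i) fails.

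(b) Let $F$ be the uniform CDF on $[0,1]$ and let $\tilde F(t)=(1-L^{-1})F(t)+L^{-1}1\{t\ge2L\}$. Let $\tilde T=L$ for false hypotheses and $\tilde T=2$ for true ones. For $L\ge2$, every $p$-value is $1/L$. Only Assumption \ref{as2}(ii) fails.
\end{example}

\subsection{A Growing Number of Agents}

Now let $n=n(L)$ grow, with $K_0$ fixed. We state the conditions in the form in which KST use their Assumptions C.1 and C.2.\footnote{The proof of their Lemma C.1 applies (ii) to $s=0$ as well as to $s=\pm$, and takes the limit in (iii) to be uniform over pairs. The printed assumptions do not spell out these two points. They have $e^{-r_L/2}$ in place of $e^{-r_L}$ in (iv).}

\begin{assumption}\label{as3}
There are continuous CDFs $F_{ij}^s$, constants $c_{ij}^s>0$ and $C>0$, and positive sequences $\lambda_L\to\infty$ and $\kappa_L,\varepsilon_L,\rho_L\to0$ such that the following hold uniformly over $i\ne j$ and $s$.

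(i) $P_L\{\Delta_{ij}^s>\varepsilon_L\}\le C\rho_L$, where $\Delta_{ij}^s=\sup_t|\tilde F_{ij}^s(t)-F_{ij}^s(t)|$.

(ii) If $H_{ij}^s$ is true, then $P_L\{\tilde T_{ij}^s>t\}\le1-F_{ij}^s(t)+C\varepsilon_L$ for all $t$.

(iii) If $H_{ij}^s$ is false, then, with $t=(c_{ij}^s-\kappa_L)\lambda_L$,
\[
P_L\{\tilde T_{ij}^s<t\}\le C\rho_L\quad\text{and}\quad r_L^{-1}\log(1-F_{ij}^s(t)+\varepsilon_L)\to-\infty.
\]

(iv) $n^2(e^{-r_L}+\varepsilon_L+\rho_L)\to0$.
\end{assumption}

\begin{theorem}\label{thm2}
Let Assumption \ref{as3} hold, and suppose that $g(L)\le r_L$ for all large $L$. If empty groups are excluded, or if $n^2e^{-g(L)}\to0$, then
\[
P_L\{\hat K=K_0\text{ and }\hat T_{\hat K}=T\}\to1.
\]
\end{theorem}

With empty groups excluded, this is Theorem C.1 of KST. With empty groups retained, that theorem needs some further restriction on $g(L)$.

\begin{example}
Let $K_0=1$, $n=L$, $r_L=5\log L$ and $g(L)=\log\log L$. Let all the statistics be independent standard normal variables, and let all the CDFs be standard normal. Assumption \ref{as3} and the assumptions of KST hold with $\lambda_L=L$ and $\kappa_L=\varepsilon_L=\rho_L=e^{-L}$. The scores are independent standard exponential variables, so
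\[
P_L\{A_0\ge r_L\}\le3L^{-3},\qquad
P_L\{\hat V(1)\le2g(L)\}=\bigl(1-(\log L)^{-2}\bigr)^{L(L-1)}\to0.
\]
In particular $\hat V(1)$ is not $O_P(1)$, contrary to Lemma C.8(i) of KST. When $A_0<r_L$, every candidate is empty, so $\hat T_2$ consists of $N$ and an empty group. If that group is retained, then $\hat Q(2)-\hat Q(1)=g(L)-\hat V(1)/2$. This is negative with probability approaching one, and hence $P_L\{\hat K=K_0\}\to0$.
\end{example}

\section{Conclusion}

The classification method of KST recovers the group structure exactly once the scores of true and false hypotheses are separated. Consistency therefore reduces to bounds on one $p$-value at a time, with no restriction on the dependence among the tests. Inequality (\ref{bound}) is a finite-sample form of the result, and it applies to $p$-values constructed in any way.

\section{Appendix: Mathematical Proofs}

We write $r=r_L$ and $g=g(L)$. A set of agents is \emph{mixed} if it contains two different types, and \emph{pure} otherwise.\medskip

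\noindent\textbf{Proof of Lemma \ref{lem}:} \emph{Splitting.} Note that $A_1\ge2r$. If $\tau(i)>\tau(j)$, then $H_{ij}^+$ is false and $H_{ij}^-$ is true, so $a_{ij}^+\ge2r>a_{ij}^-+r$. Otherwise $H_{ij}^+$ is true, so $a_{ij}^+<r\le a_{ij}^-+r$. This and the symmetric argument give, for every $B\subset N$ and $i\in B$,
\begin{equation}\label{cand}
B_1(i)=\{j\in B:\tau(j)<\tau(i)\},\qquad B_2(i)=\{j\in B:\tau(j)>\tau(i)\}.
\end{equation}
A candidate has positive weight exactly when it is nonempty. If $B$ is mixed, some candidate is nonempty, and hence so is the chosen one. The chosen candidate also omits its own agent $i$. Thus a mixed set splits into two nonempty groups, and by (\ref{cand}) all types in the first are below all types in the second.

\emph{Selection.} Call an ordered partition $\tau$-\emph{ordered} if its groups are nonempty and all types in each group are below all types in later groups. The partition $\hat T_1$ is $\tau$-ordered. Suppose that $\hat T_K$ is, with $K<K_0$. There are more types than groups, so some group is mixed. Pure groups have $D\le A_0$ and mixed groups have $D\ge A_1>A_0$. Hence the selected group is mixed, and $\hat T_{K+1}$ is $\tau$-ordered. By induction $\hat T_{K_0}$ is $\tau$-ordered. It has as many groups as there are types, so it equals $T$.

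\emph{Penalization.} The groups of $T$ are pure, so $\hat Q(K_0)\le A_0+K_0g$. For $K<K_0$, the partition $\hat T_K$ has a mixed group, and so
\[
\hat Q(K)\ge A_1/K_0\ge(K_0+1)r>A_0+K_0g\ge\hat Q(K_0).
\]
This proves (i). If $A_0<g$, then for $K>K_0$ the inequality $\hat V(K)\ge0$ gives
\[
\hat Q(K)\ge(K_0+1)g>A_0+K_0g\ge\hat Q(K_0).
\]
This proves (ii). For (iii), all candidates in a pure set are empty by (\ref{cand}). The step after $\hat T_{K_0}$ therefore creates an empty group, and $\hat Q(K)=\infty$ for all $K>K_0$. $\blacksquare$\medskip

\noindent\textbf{Proof of Theorem \ref{thm1}:} The sums in (\ref{bound}) have a fixed number of terms, so it suffices to show that each term vanishes. Fix a hypothesis and drop its indexes. Since $\tilde F$ is nondecreasing, for every $t$,
\begin{equation}\label{mono}
\tilde T\le t\ \Longrightarrow\ \hat p\ge1-F(t)-\Delta,\qquad
\tilde T\ge t\ \Longrightarrow\ \hat p\le1-F(t)+\Delta.
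\end{equation}

Suppose that the hypothesis is true. For any $t$ with $F(t)<1$, (\ref{mono}) gives
\[
P_L\{\hat p\le e^{-g}\}\le P_L\{\tilde T>t\}+P_L\{\Delta\ge1-F(t)-e^{-g}\}.
\]
The last term vanishes because $\Delta\to_P0$ and $g\to\infty$. Taking the upper limit in $L$ and then the infimum over $t$, we obtain $P_L\{\hat p\le e^{-g}\}\to0$ from Assumption \ref{as2}(ii).

Suppose that the hypothesis is false, so that $c>0$, and fix $c_2>0$. By Assumption \ref{as1}(iv), $1-F(c\lambda_L/2)+c_2\rho_L\le e^{-Mr}$ for all large $L$. For such $L$, (\ref{mono}) gives
\[
P_L\{\hat p>e^{-Mr}\}\le P_L\{\tilde T<c\lambda_L/2\}+P_L\{\Delta>c_2\rho_L\}.
\]
The first term on the right vanishes by Assumption \ref{as1}(ii). The upper limit of the second tends to zero as $c_2\to\infty$, by Assumption \ref{as1}(iii). $\blacksquare$\medskip

\noindent\textbf{Proof of Theorem \ref{thm2}:} There are at most $3n^2$ hypotheses, and (\ref{mono}) holds for each. For a false one, take $t$ as in Assumption \ref{as3}(iii). For all large $L$, uniformly over these hypotheses, $\tilde T\ge t$ and $\Delta\le\varepsilon_L$ imply $\hat p\le e^{-Mr}$. Hence
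\[
P_L\{A_1<Mr\}\le6Cn^2\rho_L\to0.
\]

Next, let $x=x_L$ be any sequence with $n^2e^{-x}\to0$. For a true hypothesis and large $L$, continuity gives a $t$ with $1-F(t)=2e^{-x}+\varepsilon_L$. Then $\tilde T\le t$ and $\Delta\le\varepsilon_L$ imply $\hat p\ge2e^{-x}>e^{-x}$. By Assumption \ref{as3}(i), (ii) and (iv),
\[
P_L\{A_0\ge x\}\le3n^2\bigl(2e^{-x}+(1+C)\varepsilon_L+C\rho_L\bigr)\to0.
\]
If empty groups are excluded, take $x=r$ and apply Lemma \ref{lem}(i) and (iii). If $n^2e^{-g}\to0$, take $x=g$ and apply Lemma \ref{lem}(i) and (ii). $\blacksquare$

\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

\textsc{Bai, J., and S. Ng} (2002): ``Determining the Number of Factors in Approximate Factor Models,'' \emph{Econometrica}, 70, 191--221.

\textsc{Bauer, P., B. M. P\"otscher, and P. Hackl} (1988): ``Model Selection by Multiple Test Procedures,'' \emph{Statistics}, 19, 39--44.

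\textsc{Krasnokutskaya, E., K. Song, and X. Tang} (2022): ``Estimating Unobserved Individual Heterogeneity Using Pairwise Comparisons,'' \emph{Journal of Econometrics}, 226, 477--497. Preprint with supplemental note, arXiv:1908.01272.

\textsc{Little, A., Y. Xie, and Q. Sun} (2019): ``Exact Cluster Recovery via Classical Multidimensional Scaling,'' arXiv:1812.11954.

\textsc{Vogt, M., and O. Linton} (2017): ``Classification of Non-parametric Regression Functions in Longitudinal Data Models,'' \emph{Journal of the Royal Statistical Society, Series B}, 79, 5--27.

\textsc{Vogt, M., and O. Linton} (2020): ``Multiscale Clustering of Nonparametric Regression Curves,'' \emph{Journal of Econometrics}, 216, 305--325. arXiv:1903.01459.

\endgroup

\end{document}
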